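\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\T}{\mathsf{T}}

\title{A Short Proof of the Quadratic Bound on Neural Complexity\\ for Piecewise Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every continuous piecewise linear (CPWL) function is computed by some network of rectified linear units. The main theorem of Chen, Garudadri, and Rao (2022) states that a function with $q$ convex pieces needs only $\mathcal{O}(q^2)$ hidden neurons and $\mathcal{O}(\log q)$ layers in any dimension, and that such a network can be found in polynomial time. We prove this theorem in about a page, using one separating hyperplane for each ordered pair of pieces. The proof needs no lattice representation theorem. It also gives smaller networks, with fewer than $q^2+7q$ hidden neurons and $\lceil\log_2q\rceil+2$ layers. Avoiding the lattice formula closes a gap as well: in the form used by the original proof, that formula fails for a function with five pieces in the plane. We also recover the companion bound in terms of the number of linear components. The bilinear refinement is recovered in every case where the lattice formula holds, and is left open otherwise.
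\end{abstract}

\section{Introduction}
A neural network built from rectified linear units (ReLUs) splits its input space into finitely many regions and is affine on each, so it computes a CPWL function. \citet{arora} showed that every CPWL function arises in this way. The depth needed is now understood, since two hidden layers always suffice \citep{brunck}. The number of neurons needed is a separate question.

The first estimates of this number were exponential in the number of pieces \citep{he}, or polynomial with a degree that grows with the dimension \citep{hertrich}. \citet{chen} gave a bound that is quadratic in the number of convex pieces and does not involve the dimension. Their argument imports a max-min formula from \citet{tarela}, which expresses a CPWL function through its own linear components. They develop it into network bounds with thirteen lemmas and six algorithms. We know of no other proof of the quadratic bound.

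The proof becomes much shorter once affine functions other than the linear components are allowed. For any two convex pieces, some affine function lies above the given function on the first piece and below it on the second. Each such function supplies one neuron of the first hidden layer, and the rest of the network computes a single maximum.

\subsection{Key results and contributions}
\paragraph{A short proof of the quadratic bound.}
Theorem~\ref{thm:q} implies the depth, width, size, and running time bounds of Theorem~1 of \citet{chen}, including their constants. The only outside result used to build the network is the separating hyperplane theorem. The algorithm also uses linear programming.

\paragraph{Smaller networks.}
The depth bound falls from $2\lceil\log_2q\rceil+1$ to $\lceil\log_2q\rceil+2$. The leading term of the size bound, previously between $3q^2$ and $6q^2$, becomes $q^2$.

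\paragraph{A gap in the original argument.}
The max-min formula used by \citet{chen}, and hence their algorithm, can return the wrong function even when the number of pieces is minimal. No other max-min formula in the linear components has polynomially many terms in general.

\paragraph{Bounds involving linear components.}
With $k$ linear components, our construction uses $\mathcal{O}(k^2+q)$ neurons whenever the original formula is valid. This gives Theorem~3 of \citet{chen} in full, and their Theorem~2 under that condition.

\section{Preliminaries}\label{sec:prelim}
We write $[m]=\{1,\dots,m\}$ and $\sigma(t)=\max(0,t)$. On vectors, $\sigma$ acts coordinatewise.

\begin{definition}
A function $p\colon\R^n\to\R$ is CPWL with pieces $\X_1,\dots,\X_q$ if these sets are closed and convex, they cover $\R^n$, and $p$ agrees on each $\X_i$ with an affine function $f_i$. A linear component of $p$ is an affine function that agrees with $p$ on a nonempty open set. The set of linear components is $\F$, and $k=|\F|$.
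\end{definition}

Pieces may overlap, and $q$ need not be minimal. The pieces with nonempty interior have a closed dense union, so they already cover $\R^n$. We discard the others, which only lowers $q$. Then $\F=\{f_1,\dots,f_q\}$, and so $k\le q$.

Each piece meets a given line segment in a closed interval, possibly empty. The endpoints of these intervals cut the segment into finitely many parts, each contained in a piece. Summing over the parts gives
\begin{equation}\label{eq:lip}
|p(\vx)-p(\va)|\le\Lambda\|\vx-\va\|\quad\text{for all }\vx,\va\in\R^n,\qquad\text{where }\Lambda=\max_{i\in[q]}\|\nabla f_i\|.
\end{equation}

\begin{definition}
An $l$-layer ReLU network is a composition $T_l\circ\sigma\circ T_{l-1}\circ\cdots\circ\sigma\circ T_1$ with affine maps $T_i$. Its hidden widths are the output dimensions of $T_1,\dots,T_{l-1}$. Their maximum is the maximum width $w$, and their sum is the number of hidden neurons $h$. Both are $0$ when $l=1$.
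\end{definition}

We use three textbook facts. The second is needed only for the algorithms, and the third only for Theorem~\ref{thm:k}.
\begin{itemize}
\item[(F1)] If $\mathcal{C},\mathcal{D}\subseteq\R^N$ are disjoint nonempty convex sets and $\mathcal{C}$ is open, then some affine function is negative on $\mathcal{C}$ and nonnegative on $\mathcal{D}$ \citep[Theorem~3.4(a)]{rudin}.
\item[(F2)] The inequality $\vc^\T\vx\le\delta$ holds on a nonempty polyhedron $\{\vx\mid\mathbf{A}\vx\le\vb\}$ if and only if $\mathbf{A}^\T\boldsymbol\lambda=\vc$ and $\vb^\T\boldsymbol\lambda\le\delta$ for some $\boldsymbol\lambda\ge\mathbf0$. Rational linear programs can be solved in polynomial time \citep[Corollary~7.1h and Theorem~13.4]{schrijver}.
\item[(F3)] The complement of at most $N$ hyperplanes in $\R^n$ has at most $\sum_{i=0}^n\binom Ni$ connected components \citep{zaslavsky}.
\end{itemize}

\section{Upper bounds on neural complexity}
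\subsection{Upper bounds in prior work}
Put $d=\lceil\log_2q\rceil$ and $\kappa=\lceil\log_2k\rceil$. After regrouping terms, the bounds of \citet{chen} take the form
\begin{equation}\label{eq:old}
\begin{gathered}
l\le d+\kappa+1,\qquad w\le\left\lceil\tfrac{3k}{2}\right\rceil q,\\
h\le3(2^\kappa-1)q+3(2^d-1)+2\kappa(q-1),
\end{gathered}
\end{equation}
with $w=0$ when $k=1$. Their Theorem~1, the quadratic bound, is (\ref{eq:old}) with $k$ replaced by $q$. Their Theorem~2, the bilinear refinement, is (\ref{eq:old}) as written. Both also assert a polynomial time construction. Their Theorem~3 is (\ref{eq:old}) with $q$ replaced by
\[
\phi(n,k)=\min\left(\sum_{i=0}^n\binom{k(k-1)/2}{i},\ k!\right).
\]
Better bounds are known in special cases. In the plane, for example, $\mathcal{O}(q)$ neurons suffice \citep{zanotti}.

\subsection{Upper bounds from the short proof}
If $q=1$ or $k=1$, then $p$ is affine, and a one-layer network meets all of these bounds. We treat the remaining cases.

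\begin{theorem}\label{thm:q}
Let $p\colon\R^n\to\R$ be CPWL with $q\ge2$ pieces, and let $d=\lceil\log_2q\rceil$. Then $p$ is computed by a ReLU network with
\[
l=d+2,\qquad w=q(q+1),\qquad h=q(q+1)+3(2^d-1)<q^2+7q.
\]
If the pieces $\X_i=\{\vx\mid\mathbf{A}_i\vx\le\vb_i\}$ and the functions $f_i$ are given by rational data of bit length $L$, then Algorithm~\ref{alg} builds the network in $\mathsf{poly}(n,q,L)$ time.
\end{theorem}

\begin{algorithm}[ht]
\caption{Build a ReLU network from the pieces of a CPWL function}\label{alg}
\begin{algorithmic}[1]
\Require Pieces $\X_i$ and affine functions $f_i$ for $i\in[q]$.
\State For all $i\ne j$, solve the linear system (\ref{eq:lp}) to get an affine $g_{ij}$ with $g_{ij}\ge f_i$ on $\X_i$ and $g_{ij}\le f_j$ on $\X_j$.
\State Form a hidden layer from the neurons $\sigma(f_i)$, $\sigma(-f_i)$, and $\sigma(f_i-g_{ij})$.
\State Append the layers of Lemma~\ref{lem:max} that compute $\max_{i}\big(\sigma(f_i)-\sigma(-f_i)-\sum_{j\ne i}\sigma(f_i-g_{ij})\big)$.
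\end{algorithmic}
\end{algorithm}

The bounds are proved in Appendices~\ref{pf:sep}--\ref{pf:q}, and the running time in Appendix~\ref{app:alg}. The next theorem applies whenever the formula behind the original proof is valid. That formula is
\begin{equation}\label{eq:lattice}
p=\max_{i\in[q]}\ \min_{f\in\A_i}f,\qquad\text{where }\A_i=\{f\in\F\mid f\ge p\text{ on }\X_i\}.
\end{equation}

\begin{theorem}\label{thm:kq}
Let $p$ have $k\ge2$ linear components and $q$ pieces for which (\ref{eq:lattice}) holds, and let $d=\lceil\log_2q\rceil$. Then $p$ is computed by a ReLU network with
\begin{equation}\label{eq:new}
l\le d+2,\qquad w\le\max\big(k(k+1),3q\big),\qquad h\le k(k+1)+3(2^d-1).
\end{equation}
For input as in Theorem~\ref{thm:q}, the network can be built in $\mathsf{poly}(n,q,L)$ time.
\end{theorem}

\begin{theorem}\label{thm:k}
Let $p\colon\R^n\to\R$ be any CPWL function with $k\ge2$ linear components. Then $k\le\phi(n,k)$, and $p$ is computed by a ReLU network satisfying (\ref{eq:new}) with $q$ replaced by $\phi(n,k)$.
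\end{theorem}

These two theorems are proved in Appendices~\ref{pf:kq} and~\ref{pf:k}. To compare with prior work, note that $2\le k\le q$ gives
\[
\kappa\ge1,\qquad\max\big(k(k+1),3q\big)\le\tfrac{3k}{2}\,q,\qquad k(k+1)\le3(k-1)q\le3(2^\kappa-1)q.
\]
Hence (\ref{eq:new}) implies (\ref{eq:old}). Taking $k=q$ shows that Theorem~\ref{thm:q} implies the bounds of Theorem~1 of \citet{chen}. Taking $q=\phi(n,k)$ shows that Theorem~\ref{thm:k} implies their Theorem~3.

\subsection{Limitations}
Theorems~\ref{thm:q} and~\ref{thm:k} carry no extra hypothesis, but Theorem~\ref{thm:kq} does. It covers every input on which the algorithm of \citet{chen} is correct. For other inputs we neither prove nor disprove the $\mathcal{O}(kq)$ bound, and by Proposition~\ref{prop:five} the original argument does not prove it either. The same example shows that their running time claims must be attached to a different algorithm. We do not claim that the quadratic bound is optimal.

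\section{The choice of representation shortens the proof}
\subsection{Representations by linear components}
\citet{chen} use (\ref{eq:lattice}) for an arbitrary family of convex pieces, citing \citet{tarela}. The following example concerns the formula as they use it. We make no claim about the hypotheses in the cited paper.

\begin{proposition}\label{prop:five}
Formula (\ref{eq:lattice}) fails for a CPWL function on $\R^2$ with $k=q=5$.
\end{proposition}

The formula does hold after the domain is subdivided so finely that the components have a fixed order on each piece \citep{ovchinnikov}; see also \citet{scholtes} and \citet{xu}. Subdivision can increase the number of terms exponentially, and this cannot be avoided.

\begin{proposition}\label{prop:exp}
For each $m\ge2$ there is a CPWL function $p$ on $\R^{2m}$ with $4m(m-1)$ pieces such that every identity $p=\max_{t\in[M]}\min_{f\in\mathcal{S}_t}f$ with $\emptyset\ne\mathcal{S}_t\subseteq\F$ has $M\ge2^m$.
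\end{proposition}

The proofs are in Appendices~\ref{pf:five} and~\ref{pf:exp}. Neither proposition is needed for our upper bounds.

\subsection{Proof sketch for the representation by separation}
In place of the linear components we use the affine functions given by the following lemma.

\begin{lemma}\label{lem:sep}
For any pieces $\X_i$ and $\X_j$, there is an affine function $g_{ij}$ with $g_{ij}\ge p$ on $\X_i$ and $g_{ij}\le p$ on $\X_j$.
\end{lemma}

The penalty $\sigma(f_i-g_{ij})$ vanishes on $\X_i$, while on $\X_j$ it is at least $f_i-p$. This leads to the identity
\begin{equation}\label{eq:main}
\boxed{\ p=\max_{i\in[q]}\Big(f_i-\sum_{j\ne i}\sigma(f_i-g_{ij})\Big).\ }
\end{equation}
One hidden layer computes all $q$ terms. There are no subnetworks of unequal depth to align, and only the maximum remains.

\begin{lemma}\label{lem:max}
Let $q\ge2$ and $d=\lceil\log_2q\rceil$. Suppose $u_1,\dots,u_q$ are linear combinations of the same $N$ functions of the form $\sigma(g)$ with $g$ affine. Then $\max_iu_i$ is computed by a ReLU network with $l=d+2$, $w=\max(N,3\cdot2^{d-1})$, and $h=N+3(2^d-1)$.
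\end{lemma}

The ingredients have precedents. Max-min formulas with a two-index family of affine functions appear in \citet{gorokhovik}, who credits the scalar case to earlier work with Malashevich. The closest relative of Lemma~\ref{lem:sep} is the construction of \citet{trafimovich}, who place a linear function between each superlinear minorant and each sublinear majorant of a positively homogeneous function. Our proof of the lemma uses the Lipschitz extension of \citet{mcshane}. The sum in (\ref{eq:main}) is an exact penalty in the sense of \citet{zangwill}. Lemma~\ref{lem:max} is the usual binary tree \citep{arora}, with the three-neuron node that \citet{chen} also use. Our contribution is to index the separating functions by pairs of pieces, which yields the quadratic count, and to put all of them in one layer.

\section{Broader impact}
The quadratic bound is a common point of comparison in work on exact representation by ReLU networks. It can continue to be used, with better constants and with a proof short enough for a lecture. Software that applies (\ref{eq:lattice}) to arbitrary convex pieces may return an incorrect network, and Algorithm~\ref{alg} can replace it.

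\appendix

\section{An auxiliary lemma}
The following lemma is used only for Theorem~\ref{thm:k}. It is the pointwise form of Lemma~4.1 of \citet{ovchinnikov}. Proving it by comparison with a chord is a known argument; see \citet{scholtes}.

\begin{lemma}\label{lem:two}
For any $\va,\vb\in\R^n$, some $f\in\F$ satisfies $f(\va)\ge p(\va)$ and $f(\vb)\le p(\vb)$.
\end{lemma}

The proof is in Appendix~\ref{pf:two}.

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:sep}}\label{pf:sep}
\begin{proof}
Consider the following nonempty subsets of $\R^n\times\R$:
\[
\mathcal{C}=\big\{(\vx,t)\ \big|\ t<p(\va)-\Lambda\|\vx-\va\|\text{ for some }\va\in\X_i\big\},\qquad
\mathcal{D}=\big\{(\vb,p(\vb))\ \big|\ \vb\in\X_j\big\}.
\]
The set $\mathcal{C}$ is a union of open sets. It is convex because $p(\va)-\Lambda\|\vx-\va\|$ is jointly concave in $(\va,\vx)\in\X_i\times\R^n$. By (\ref{eq:lip}), it lies strictly below the graph of $p$. The set $\mathcal{D}$ is convex and lies on that graph. By (F1), there are a number $\alpha$ and an affine function $g$ such that
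\[
\alpha t<g(\vx)\ \text{ on }\mathcal{C},\qquad \alpha t\ge g(\vx)\ \text{ on }\mathcal{D}.
\]
Fix $\vb\in\X_j$. For sufficiently negative $t<p(\vb)$ we have $(\vb,t)\in\mathcal{C}$, so $\alpha t<g(\vb)\le\alpha p(\vb)$. Thus $\alpha>0$, and we may rescale so that $\alpha=1$.

The inequality on $\mathcal{D}$ now says that $g\le p$ on $\X_j$. If $\va\in\X_i$, then $(\va,t)\in\mathcal{C}$ for every $t<p(\va)$, so $g(\va)\ge p(\va)$. Take $g_{ij}=g$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}\label{pf:max}
\begin{proof}
The $N$ given neurons form the first hidden layer. Repeat entries of the list $u_1,\dots,u_q$ until its length is $2^d$. Each further hidden layer pairs up the entries and spends three neurons on each pair, using
\[
\max(s,t)=\sigma(s-t)+\sigma(t)-\sigma(-t).
\]
The maxima form a list of half the length. Its entries are linear combinations of the new neurons, so the step can be repeated. After $d$ steps, the output layer returns the one remaining entry. The hidden widths are $N,\ 3\cdot2^{d-1},\ 3\cdot2^{d-2},\dots,3$.
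\end{proof}

\subsection{Proof of Theorem~\ref{thm:q}}\label{pf:q}
\begin{proof}
Take $g_{ij}$ from Lemma~\ref{lem:sep}, and put $u_i=f_i-\sum_{j\ne i}\sigma(f_i-g_{ij})$. On $\X_i$ we have $g_{ij}\ge f_i$ for every $j\neq i$, so $u_i=f_i=p$. On any other piece $\X_j$,
\[
u_i\le f_i-\sigma(f_i-g_{ij})\le g_{ij}\le p.
\]
Since the pieces cover $\R^n$, it follows that $p=\max_iu_i$, which is (\ref{eq:main}).

As $f_i=\sigma(f_i)-\sigma(-f_i)$, Lemma~\ref{lem:max} applies with $N=2q+q(q-1)=q(q+1)$. The stated values of $l$, $w$, and $h$ follow, because $3\cdot2^{d-1}<3q\le N$. The running time is verified in Appendix~\ref{app:alg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kq}}\label{pf:kq}
\begin{proof}
Put $u_i=f_i-\sum_{f\in\A_i}\sigma(f_i-f)$. As before, $u_i=p$ on $\X_i$, and $u_i\le f$ everywhere for each $f\in\A_i$. By (\ref{eq:lattice}), $u_i\le p$ everywhere, so $p=\max_iu_i$. Every $u_i$ is a linear combination of the neurons $\sigma(\pm f)$ and $\sigma(f-f')$ with distinct $f,f'\in\F$. Apply Lemma~\ref{lem:max} with $N=2k+k(k-1)=k(k+1)$. The running time is verified in Appendix~\ref{app:alg}.
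\end{proof}

\subsection{Proof of Theorem~\ref{thm:k}}\label{pf:k}
\begin{proof}
Delete from $\R^n$ the at most $k(k-1)/2$ hyperplanes on which two distinct components agree. What remains is a dense union of disjoint open convex cells, one for each strict ordering of $\F$ that occurs. Together with (F3), this shows that the number $q$ of cells is at most $\phi(n,k)$.

Within a cell, the finitely many sets $\{p=f\}$ with $f\in\F$ are disjoint and relatively closed, and they cover the cell. By connectedness, one of them is the whole cell. Hence the closures $\X_1,\dots,\X_q$ of the cells are pieces of $p$, and $k\le q\le\phi(n,k)$.

Let $\va$ lie in the $i$-th cell, let $\vb\in\R^n$, and take $f$ from Lemma~\ref{lem:two}. The ordering is constant on the cell, so $f(\va)\ge f_i(\va)$ implies $f\in\A_i$. Also $f(\vb)\le p(\vb)$. Therefore $\min_{f\in\A_i}f\le p$ everywhere, and equality holds on $\X_i$ by the definition of $\A_i$. Thus (\ref{eq:lattice}) holds for these pieces. Apply Theorem~\ref{thm:kq}, whose bounds are nondecreasing in $q$.
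\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}\label{pf:two}
\begin{proof}
The case $\va=\vb$ is immediate. Otherwise, subtract one affine function from $p$ and from all its components so that $p(\va)=p(\vb)=0$. Travel along the segment from $\va$ to $\vb$, cut into parts as in Section~\ref{sec:prelim}. The component on the first part vanishes at $\va$. If it is nonpositive at $\vb$, we are done.

If not, $p$ is positive just after $\va$. Let $\vc$ be its next zero on the segment. A component $f$ that agrees with $p$ just before $\vc$ is positive there and vanishes at $\vc$. It therefore decreases along the segment, which gives $f(\va)\ge0\ge f(\vb)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:five}}\label{pf:five}
\begin{proof}
Let $p(x,y)=0$ on $\X_1=\{y\ge0\}$. Divide the lower half-plane into the four sectors between consecutive rays through
\[
(1,0),\quad(1,-1),\quad(0,-1),\quad(-1,-1),\quad(-1,0).
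\]
On these sectors, in order, let $p$ equal
\[
-y,\qquad 2x+y,\qquad -3x+y,\qquad -2y.
\]
The definitions agree on shared rays, since both sides give the values $0,1,-1,2,0$ at the five listed points. There are five distinct components, so five is the minimum number of pieces.

Each nonzero component is negative at one of the points $(0,1),(1,0),(-1,0)$ of $\X_1$. Hence $\A_1=\{0\}$, and the right side of (\ref{eq:lattice}) is nonnegative everywhere. But $p(0,-1)=-1$.
\end{proof}

In this example Lemma~\ref{lem:sep} is satisfied by $g_{1j}(x,y)=y$ for every $j\ne1$. This function is not a component of $p$.

\subsection{Proof of Proposition~\ref{prop:exp}}\label{pf:exp}
\begin{proof}
For $(\vx,\mathbf{z})\in\R^m\times\R^m$, distinct $i,j\in[m]$, and $\varepsilon\in\{\pm1\}$, put
\[
f_{ij}^{\varepsilon}=z_j-z_i+\varepsilon x_i,\qquad
p=\min\Big(0,\ \min_{i\in[m]}\ \max_{j\ne i,\ \varepsilon}f_{ij}^\varepsilon\Big).
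\]
Consider the polyhedron on which $z_i$ and $z_j$ are the largest and second largest coordinates of $\mathbf{z}$, and $\varepsilon x_i\ge0$. There the $i$-th inner maximum equals $f_{ij}^\varepsilon$ and the others are nonnegative, so $p=\min(0,f_{ij}^\varepsilon)$. Splitting each such polyhedron by the sign of $f_{ij}^\varepsilon$ gives $4m(m-1)$ pieces. The components are $0$ and the functions $f_{ij}^\varepsilon$.

Suppose $p=\max_t\min_{f\in\mathcal{S}_t}f$, and let $\mathbf{s}\in\{\pm1\}^m$. Since $p(\mathbf{s},\mathbf0)=0$, some $\mathcal{S}_t$ consists of functions that are nonnegative at $(\mathbf{s},\mathbf0)$. Every $f_{ij}^\varepsilon$ in this set has $\varepsilon=s_i$.

Now fix $i$, and let $\mathbf{e}_i$ be the $i$-th unit vector. Since $p(\mathbf0,\mathbf{e}_i)=-1$, some member of $\mathcal{S}_t$ is negative at $(\mathbf0,\mathbf{e}_i)$. Only the functions $f_{ij}^\varepsilon$ with first index $i$ are negative there. So $\mathcal{S}_t$ determines every $s_i$, and the $2^m$ sign vectors require distinct sets.
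\end{proof}

\section{Algorithms and time complexities}\label{app:alg}
Write $f_i(\vx)=\vc_i^\T\vx+\gamma_i$. By (F2), the function $g(\vx)=\vc^\T\vx+\gamma$ satisfies $g\ge f_i$ on $\X_i$ and $g\le f_j$ on $\X_j$ exactly when there are $\boldsymbol\lambda,\boldsymbol\mu\ge\mathbf0$ with
\begin{equation}\label{eq:lp}
\mathbf{A}_i^\T\boldsymbol\lambda=\vc_i-\vc,\quad
\vb_i^\T\boldsymbol\lambda\le\gamma-\gamma_i,\qquad
\mathbf{A}_j^\T\boldsymbol\mu=\vc-\vc_j,\quad
\vb_j^\T\boldsymbol\mu\le\gamma_j-\gamma.
\end{equation}
This system is linear in $(\vc,\gamma,\boldsymbol\lambda,\boldsymbol\mu)$, and it is feasible by Lemma~\ref{lem:sep}. By (F2), a rational solution can be found in polynomial time. Algorithm~\ref{alg} solves $q(q-1)$ such systems and then writes down $\mathcal{O}(q^2)$ neurons, with all weights after the first layer in $\{0,\pm1\}$. Its running time is therefore $\mathsf{poly}(n,q,L)$.

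For Theorem~\ref{thm:kq}, one decides whether $f\in\A_i$ by minimizing $f-f_i$ over $\X_i$. These $kq$ linear programs determine the network.

In the input model of \citet{chen}, one is given a ball inside each piece and the ability to evaluate $p$, in place of the $f_i$. If the ball in $\X_i$ has center $\va$ and radius $\epsilon$, then the $r$-th entry of $\vc_i$ is $(p(\va+\epsilon\mathbf{e}_r)-p(\va))/\epsilon$, and $\gamma_i=p(\va)-\vc_i^\T\va$. Thus $q(n+1)$ evaluations reduce that model to ours. In either model, $L$ must count all the rational data that enter the linear programs.

\end{document}
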